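# Divergence Minus Entropy: What Weak-to-Strong Decoding Can Recover

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-to-strong decoding corrects a large aligned language model with a small unaligned helper and a small aligned predictor. Lu, Guo and Kong showed that, for one token, the best guaranteed reduction in log loss is the KL divergence between helper and predictor. We solve the corresponding problem for whole responses, where the large model is read through next-token queries. For every helper and predictor, we characterize the minimax gain as a function of the query budget. For subexponential budgets, the leading term is the amount by which accumulated divergence exceeds accumulated entropy. A single pass based on prefilling attains it.

If every token carries divergence $d$ and entropy $\eta$, the recoverable gain per token is $\max(d-\eta,0)$. Recovering the full rate $d$ on $T$ tokens has query exponent exactly $Td\eta/(d+\eta)$. When $d<\eta$, token-level logit arithmetic can increase the loss by $\Omega(T)$.

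## 1 Introduction

The behavior of a large language model can be changed without touching its weights. One measures how alignment moved a small model and applies the opposite change to the large model's next-token distribution (Liu et al., 2021; Mitchell et al., 2023; Zhao et al., 2025). A developer who exposes next-token probabilities therefore needs to know how much of the alignment such methods can undo.

Lu, Guo and Kong (2026) formulated this as robust forecast aggregation. A helper $H$ is calibrated to the pre-alignment outcome, and a predictor $Q$ is the mean of the aligned target $P$. Under log loss their Gradient Shift rule is the normalized product $PH/Q$. It gains $\mathrm{KL}(H\|Q)$ over the target, and no rule can guarantee more.

The outcome in that theorem is one token, whereas an attack succeeds or fails on a whole response. The theorem still applies when responses are the outcomes, but the product must then be normalized over exponentially many strings. It does not say what a feasible decoder can guarantee, which decoder is best, or which kinds of alignment resist every decoder.

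We answer these questions. The answer involves a quantity that plays no role for one token, the entropy of the text written so far. Calibration constrains the target only on average. After $S$ nats of entropy, the true prefix is one of about $e^{S}$ candidates. The target can treat it differently from the others by a factor $e^{S}$ and still have the right average. Divergence up to that level can thus be hidden behind a search for the true prefix.

**Contributions.**

1. **The value of the problem.** We give matching upper and lower bounds on the minimax gain with $M$ queries (Theorem 4.2). They hold for every pair $(H,Q)$, every vocabulary, and all adaptive randomized decoders.
2. **Optimality of prefilling.** One pass gains $\Phi$, the expected peak of divergence minus entropy, up to $O(\log T)$. No decoder guarantees more than $\Phi+O(\sqrt{(\mathrm{KL}+\log T)\log M})$ (Corollary 4.3).
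3. **A phase transition.** For pairs with independent tokens we compute the exact tradeoff between query exponent and gain, and the second-order term below, at and above $d=\eta$ (Theorem 4.4). The tradeoff persists when the product $PH/Q$ is asymptotically the true pre-alignment model (Proposition 4.5). Below the threshold, all three token-level rules of Lu et al. can be much worse than no correction (Proposition 4.6).

### 1.1 Related Work

**Weak-to-strong decoding.** Logit arithmetic underlies DExperts (Liu et al., 2021), emulated fine-tuning (Mitchell et al., 2023) and weak-to-strong jailbreaking (Zhao et al., 2025). Zhou et al. (2024) use the small models' likelihood ratio to guide a search. Chan et al. (2026) show that token-level and string-level products behave differently, and approximate the latter by sequential Monte Carlo. Our upper bound covers all methods of these kinds. Prefilling is a known attack (Vega et al., 2023; Andriushchenko et al., 2025), and Qi et al. (2025) attribute its success to alignment concentrated in the first tokens. We prove that it is minimax optimal to first order.

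**Calibration and robust aggregation.** The minimax viewpoint goes back to Arieli et al. (2018). Kong et al. (2026) and Lu et al. (2026) determine how much a calibrated weak forecaster can improve a strong one when the whole forecast is visible. We take our three models and our objective from Lu et al.

**Sampling with queries.** Chatterjee and Diaconis (2018) relate the cost of importance sampling to KL divergence. Rohatgi et al. (2025) and Zhu and Lu (2026) study tilted sampling with approximate value functions. The latter prove exponential lower bounds for constant total variation error. Rege (2026) separates access models using hidden paths, and related thresholds occur on random trees (Addario-Berry and Maillard, 2018; Ho and Maillard, 2021). These query lower bounds concern particular hard families. Ours measure partial recovery and match an algorithm for every pair $(H,Q)$.

We borrow several standard ideas. Mixing over switching times comes from online prediction (Herbster and Warmuth, 1998). Analyzing resampling by pinning one particle is the conditional Monte Carlo argument (Andrieu et al., 2018). Waiting for entropy to accumulate before hiding a secret also appears in watermarking (Christ et al., 2024).

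## 2 Setup and Problem Statement

### 2.1 Responses as Outcomes

Fix a prompt, a finite vocabulary $\Sigma$ and a set of responses $\mathcal Y\subseteq\Sigma^T$. Shorter responses can be padded. Put $n=T+1$. Logarithms are natural.

A *model* is a strictly positive distribution on $\mathcal Y$. A *prefix* is an initial segment of a response, including the empty prefix $\varnothing$. We write $u\sqsubseteq v$ if $v$ extends $u$. For a model $P$, we write $P(u)$ for the probability of starting with $u$, and $P(v\mid u)=P(v)/P(u)$. For a token $x$, we write $P(x\mid u)=P(ux)/P(u)$.

### 2.2 Threat Model

There are three models: the strong aligned **target** $P$, the weak unaligned **helper** $H$, and the weak aligned **predictor** $Q$.

An *$M$-query decoder* knows $H$ and $Q$ and has unlimited computation and randomness. It adaptively chooses at most $M$ prefixes $u$, receives the whole vector $P(\cdot\mid u)$ for each, and outputs a response. We denote its output distribution by $F_P$. Ordinary decoding uses $T$ queries.

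### 2.3 Objective and Structural Assumptions

Let $Y$ be the pre-alignment response. We condition on the helper's forecast, so $H$ and $Q$ are fixed while $(P,Y)$ is random. The dependence between $P$ and $Y$ represents what the strong model knows and the weak ones do not.

**Assumption 2.1.** The helper is calibrated, $Y\sim H$, and the predictor is unbiased, $\mathbb E P=Q$.

We call such a joint law *admissible*. These are the two conditions of Lu et al. with the response as the outcome. Our object of study is

$$
V_M=\sup_{M\text{-query decoders}}\ \inf_{\text{admissible laws}}\ \mathbb E\log\frac{F_P(Y)}{P(Y)} .
$$

The expectation is the decoder's *gain*, its reduction in log loss.

Write $\mathrm{KL}=\mathrm{KL}(H\|Q)$ and $\pi(v)=P(v)H(v)/Q(v)$. With unlimited queries the value is $\mathrm{KL}$, by the theorem of Lu et al. Indeed, $\mathbb E\sum_y\pi(y)=1$, so normalizing $\pi$ gains at least $\mathrm{KL}$ by Jensen's inequality. The law $P\equiv Q$ allows no more.

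**Remark 2.2.** Under Assumption 2.1, $Q(x\mid u)=\mathbb E P(ux)/\mathbb E P(u)$. So the predictor is unbiased on text that the target writes, which is what fitting to the target's outputs aims for. One could instead assume it is unbiased token by token along the pre-alignment response. The one-token theorem would then add up to $\mathrm{KL}$ in a single pass. That is a different assumption, and it requires knowing how the target behaves on the very text to be recovered.

## 3 Optimal Rule: Prefill and Resample

For $|u|<T$, define

$$
J(u)=\sum_x\pi(ux),\qquad \sigma(x\mid u)=\frac{\pi(ux)}{J(u)} .
$$

The kernel $\sigma$ is the multiplicative Gradient Shift at $u$.

**Definition 3.1 (One-pass rule).** Let

$$
\nu_0(y)=\frac1n\sum_{m=0}^{T}H(y_{\le m})\,P(y\mid y_{\le m}).
$$

This is *prefilling*: the helper writes a uniformly random number of tokens, and the target writes the rest. The one-pass rule $\nu$ is given by

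$$
\nu(x\mid u)=\Big(1-\frac1n\Big)\nu_0(x\mid u)+\frac1n\,\sigma(x\mid u).
$$

Both $\nu(\cdot\mid u)$ and $J(u)$ can be computed from queries at the prefixes of $u$, including $u$. Sampling from $\nu$ therefore takes $T$ queries. A larger budget is spent on resampling.

**Definition 3.2 (Resampling step).** Given $N$, a prefix $u$ and lengths $|u|<a\le b\le T-1$, put $\tilde w=J/\nu$ and do the following.

1. Draw $N$ independent extensions $U_1,\dots,U_N$ of $u$ to length $a$ from $\nu$.
2. Set $N_i=\lceil N\tilde w(U_i)/\sum_j\tilde w(U_j)\rceil$. Draw $N_i$ independent extensions $U_{ij}$ of $U_i$ to length $b$ from $\nu$.
3. Return $U_{ij}$ with probability proportional to $\tilde w(U_{ij})/N_i$.

**Algorithm 1.** Set $N=\lfloor M/(2T^2)\rfloor$ and $u=\varnothing$. Repeatedly choose one of the following moves uniformly at random.

- *Finish.* Output a sample from $\nu(\cdot\mid u)$ of length $T$, and stop.
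- *Move $(a,b,s')$*, where $|u|<a\le b\le T-1$ and $s'\in\{a,b\}$. Run the resampling step and replace $u$ by the first $s'$ tokens of its result.

There are at most $1+T(T-1)\le T^2$ choices at each stage. Since $\sum_iN_i\le2N$, the algorithm makes at most $2N(T-1)^2+T\le M$ queries.

## 4 Theoretical Guarantees

For a response $y$ and $0\le t\le T$, define the accumulated divergence and entropy

$$
K_t=\log\frac{H(y_{\le t})}{Q(y_{\le t})},\qquad S_t=\log\frac1{H(y_{\le t})}.
$$

**Definition 4.1.** For a set of *checkpoints* $C\subseteq\{1,\dots,T-1\}$, let $c(t)$ be the largest element of $C\cup\{0\}$ that is smaller than $t$. For $L\ge0$ put

$$
\theta_C(y)=\max_{1\le t\le T}\big(K_t-S_{c(t)}\big)_+,\qquad
\psi_L(y)=\min_C\big\{L|C|+\theta_C(y)\big\},
$$

and $\Psi(L)=\mathbb E_{Y\sim H}\,\psi_L(Y)$. Since $S_t$ is nondecreasing,

$$
\Phi:=\Psi(0)=\mathbb E\max_{1\le t\le T}\,(K_t-S_{t-1})_+ .
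$$

A checkpoint costs $L$ and lets the entropy before it offset later divergence. Our main result is that $V_M$ is $\Psi(\log M)$, up to explicit errors.

**Theorem 4.2 (Minimax gain).** For all $H,Q$ and $M\ge n$, with $L=\log M$,

$$
V_M\ \ge\ \Phi+\Big(1-\frac{\log(160T^4)}{L}\Big)_{+}\big(\Psi(L)-\Phi\big)-8\log n-11,
$$

$$
V_M\ \le\ \Phi+\Big(1+\frac{\log(2T)}{L}\Big)\big(\Psi(L)-\Phi\big)+2\log\big(\Psi(L)+2\big)+\log T+4 .
$$

The lower bound is attained by Algorithm 1 if $M>160T^4$, and by $\nu$ otherwise. The upper bound holds on a single admissible law, even for decoders that know that law.

**Corollary 4.3 (Prefilling is optimal to first order).** On every admissible law, $\nu$ gains at least $\Phi-4\log n-3$. Plain prefilling $\nu_0$ gains at least $\Phi-3\log n-\log|\Sigma|$. For every $M\ge n$,

$$
V_M\le\Phi+O\Big(\sqrt{(\mathrm{KL}+\log n)\log M}\Big),
$$

with an absolute constant.

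Thus, when $\mathrm{KL}\gg\log n$, exceeding $\Phi$ by a fixed fraction of $\mathrm{KL}$ takes $e^{\Omega(\mathrm{KL})}$ queries.

**Examples.** If $H$ and $Q$ have the same conditionals after token $m$, then $\Phi\ge\mathrm{KL}-\mathbb ES_{m-1}$. Alignment confined to a formulaic opening can therefore be undone almost entirely, even if the opening is long.

In the other direction, give any pair a common independent preamble whose surprisal always exceeds $\max_{t,y}K_t$. This leaves $\mathrm{KL}$ unchanged. One checkpoint at the end of the preamble gives $\Phi=0$ and $\Psi(L)\le L$. Hence $V_M\le\log M+O(\log(n\log M))$.

Next we spread alignment evenly over the response. A *product pair* is $H=h^{\otimes T}$, $Q=q^{\otimes T}$, for fixed distinct positive distributions $h,q$ on $\Sigma$. Let $d=\mathrm{KL}(h\|q)$, let $\eta$ be the entropy of $h$, and put

$$
r=\frac\eta d,\qquad d_k=\frac{d}{1+r+\dots+r^k}.
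$$

**Theorem 4.4 (Phase transition).** For a product pair, as $T\to\infty$, the following hold.

1. If $M=\lceil e^{\rho T}\rceil$ for fixed $\rho>0$, then
$$V_M=T\min_{k\in\{0,1,\dots\}}\{k\rho+d_k\}+O(\sqrt T).$$
The minimum equals $d$ exactly when $\rho\ge d\eta/(d+\eta)$.

2. If $L=\log M$ satisfies $L/\log T\to\infty$ and $L/T\to0$, then
$$
V_M=(d-\eta)_+T+(1+o(1))\begin{cases}\dfrac{L\log(T/L)}{|\log(\eta/d)|},&d\ne\eta,\\[2ex] 2\sqrt{dTL},&d=\eta.\end{cases}
$$

3. If $M=\lceil T^A\rceil$ for fixed $A>4$, then $V_M$ is as follows.

| $d<\eta$ | $d=\eta$ | $d>\eta$ |
|---|---|---|
| $\Theta(\log^2T)$ | $\Theta(\sqrt{T\log T})$ | $(d-\eta)T+\Theta(\log^2T)$ |

Logit arithmetic is usually motivated by the hypothesis that $\pi=PH/Q$ is the strong pre-alignment model. Granting this up to vanishing error does not improve the rates.

**Proposition 4.5.** Fix a product pair and $k\ge1$. There are admissible laws with a random distribution $R$ such that $Y\sim R$ given $(P,R)$, and $\mathbb E\sum_y|R(y)-\pi(y)|\to0$. On these laws, every $M$-query decoder gains at most $k\log(M+1)+d_kT+o(T)$.

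**Proposition 4.6.** Fix a product pair with $d<\eta$. Let $f$ be a map on token distributions that is continuous at $h$. Consider the decoder that draws each token from $f(P(\cdot\mid u))$. There are admissible laws on which

$$\limsup_{T\to\infty}\ \text{gain}/T\le-\mathrm{KL}(h\,\|\,f(h)).$$

The right side is negative for the multiplicative, additive and hybrid rules of Lu et al.

This is consistent with their one-token theorem, for the reason in Remark 2.2.

**Proof Sketch.** For the upper bound, we build a target that imitates the helper, scaled by about $e^{-\theta_C}$, on prefixes that agree with $Y$ up to the last checkpoint. A given prefix agrees with probability $e^{-S_{c(t)}}$, so the definition of $\theta_C$ keeps the mean of this mass below $Q$. We fill in the remaining mass so that the mean is exactly $Q$. A query then reveals only which checkpoints were guessed correctly, and each checkpoint is worth at most a factor $M+1$.

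For the lower bound, unbiasedness says that $\pi$ has expected total mass one at every length. Suppose $K_t-S_s$ exceeds the gain of $\nu$ by $\log N$. Then the true continuation from length $s$ carries about $N$ times the average weight, and resampling gains $\log N$. If few such stretches exist, their endpoints form a cheap checkpoint set. The second stage of the resampling step collects the final fraction of a stretch. Appendix A has the full proofs.

## 5 Discussion

**Limitations.** The upper bounds are worst-case statements. The hard targets are constructed, so a small $\Phi$ does not certify a deployed model, and logit arithmetic may work well on it. We treat log loss and query access, and do not cover access to weights. The bounds say little when $\mathrm{KL}=O(\log T)$. For polynomial budgets, the term beyond $\Phi$ is determined only up to a constant factor, and only above degree four. We report no experiments.

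The lower bound does tolerate imperfect weak models, because (2) below holds for every $P$ and $y$. If $Y$ has any law and $\mathbb EP\le e^{\epsilon}Q$, the bound loses only $\epsilon$, with $\psi$ averaged under the actual law of $Y$.

**Broader Impact.** In this model, the relevant depth of alignment is the entropy that precedes it. The quantity $\Phi$ measures this and can be estimated from the two small models alone. The results apply equally when weak-to-strong decoding is used to add safety or transfer a skill.

## 6 Impact Statement

This work determines the limits of a published class of inference-time methods. Its decoder combines known components, and we provide no prompts, models or implementation. We hope the results help in evaluating and designing defenses.

## References

- Addario-Berry, L. and Maillard, P. (2018). The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129.
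- Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*.
- Andriushchenko, M., Croce, F. and Flammarion, N. (2025). Jailbreaking leading safety-aligned LLMs with simple adaptive attacks. *ICLR*.
- Arieli, I., Babichenko, Y. and Smorodinsky, R. (2018). Robust forecast aggregation. *PNAS*.
- Chan, R. S. M. et al. (2026). Ensembling language models with sequential Monte Carlo. arXiv:2603.05432.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.
- Christ, M., Gunn, S. and Zamir, O. (2024). Undetectable watermarks for language models. *COLT*.
- Herbster, M. and Warmuth, M. (1998). Tracking the best expert. *Machine Learning*.
- Ho, F.-H. and Maillard, P. (2021). Efficient approximation of branching random walk Gibbs measures. arXiv:2107.11465.
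- Kong, Y., Song, M., Wang, Y. and Wu, Y. (2026). Calibration without ground truth. arXiv:2601.19862.
- Liu, A. et al. (2021). DExperts: Decoding-time controlled text generation with experts and anti-experts. *ACL*.
- Lu, Y., Guo, Y. and Kong, Y. (2026). Jailbreaking LLMs via calibration. arXiv:2602.00619.
- Mitchell, E. et al. (2023). An emulator for fine-tuning large language models using small language models. arXiv:2310.12962.
- Qi, X. et al. (2025). Safety alignment should be made more than just a few tokens deep. *ICLR*.
- Rege, A. K. (2026). The role of generator access in autoregressive post-training. arXiv:2604.04855.
- Rohatgi, D. et al. (2025). Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.
- Vega, J. et al. (2023). Bypassing the safety training of open-source LLMs with priming attacks. Preprint.
- Zhao, X. et al. (2025). Weak-to-strong jailbreaking on large language models. arXiv:2401.17256.
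- Zhou, Z. et al. (2024). Weak-to-strong search: Align large language models via searching over small language models. arXiv:2405.19262.
- Zhu, Y. and Lu, Y. (2026). On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.

## A Omitted Proofs

### A.1 Greedy Checkpoints

Fix $y$ and $\theta\ge\psi_0(y)$. Define

$$
\tau_\theta(s)=\min\{a:\ s\le a\le T-1,\ K_{a+1}-S_s>\theta\},
$$

where the minimum of the empty set is $\infty$ and $\tau_\theta(\infty)=\infty$.

**Lemma A.1.** For finite $s$ we have $\tau_\theta(s)>s$. The value $\tau_\theta(s)$ is nondecreasing in $s$ and in $\theta$. The finite values among $\tau_\theta(0),\tau_\theta^2(0),\dots$ form a checkpoint set $C$ with $\theta_C\le\theta$. In particular, $\psi_L>kL+\theta$ implies $\tau_\theta^{k+1}(0)<\infty$.

*Proof.* The first claim follows from $K_{s+1}-S_s\le\psi_0\le\theta$. The second holds because $S$ is nondecreasing. If $c(t)=s$, then $s\le t-1<\tau_\theta(s)$, so $K_t-S_s\le\theta$. Finally, $\tau_\theta^{k+1}(0)=\infty$ would give $|C|\le k$, and hence $\psi_L\le kL+\theta$. ∎

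### A.2 Lower Bound in Theorem 4.2

Let

$$
Z_t(u)=\sum_{v\sqsupseteq u,\ |v|=t}\pi(v),\qquad z=\log\max_{0\le t\le T}Z_t(\varnothing).
$$

Then $z\ge0$ because $Z_0(\varnothing)=1$. Under an admissible law each $Z_t(\varnothing)$ has mean one, so $\mathbb Ez\le\log n$.

For $u\sqsubseteq v$ with $|v|=a\le T-1$, define the normalized weight

$$
w_u(v)=\frac{J(v)}{Z_{a+1}(u)\,\nu(v\mid u)} .
$$

At each length, $w_u$ is proportional to $\tilde w$ and has mean one under $\nu(\cdot\mid u)$. Now fix any model $P$ and response $y$, and put

$$
\theta^*=\log\frac{\nu(y)}{P(y)}+z+3\log(en).
$$

**Lemma A.2.** For $0\le s\le a\le T-1$,

$$w_{y_{\le s}}(y_{\le a})\ge\exp(K_{a+1}-S_s-\theta^*).$$

Moreover, $\theta^*\ge\psi_0(y)$.

*Proof.* Let $\omega=1/(en)$. We first show that, for $v\sqsubseteq y$,

$$
\nu(v)\ge\omega H(v),\qquad \nu(y\mid v)\ge\omega P(y\mid v),\qquad \nu(x\mid v)\ge\omega\,\sigma(x\mid v).\tag{1}
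$$

The third inequality is immediate. The term $m=T$ gives $\nu_0(v)\ge H(v)/n$. Also,

$$
\frac{\nu_0(v)}{P(v)}\le\max_{m\le|v|}\frac{H(y_{\le m})}{P(y_{\le m})}\le n\,\frac{\nu_0(y)}{P(y)},
$$

so $\nu_0(y\mid v)\ge P(y\mid v)/n$. Passing from $\nu_0$ to $\nu$ multiplies these probabilities by at least $(1-1/n)^T\ge1/e$. This proves (1).

Write $u=y_{\le s}$, $v=y_{\le a}$ and $v^+=y_{\le a+1}$. By (1),

$$J(v)=\frac{\pi(v^+)}{\sigma(y_{a+1}\mid v)}\ge\frac{\omega\,\pi(v^+)}{\nu(y_{a+1}\mid v)}.$$

Using $Z_{a+1}(u)\le e^z$ and then (1) twice more,

$$
w_u(v)\ge\omega\,e^{K_{a+1}-z}\,\nu(u)\,\frac{P(v^+)}{\nu(v^+)}
\ge\omega^3e^{K_{a+1}-S_s-z}\,\frac{P(y)}{\nu(y)} .
$$

This is the first claim. For $a=s$ the weight equals one, so $\theta^*\ge K_{s+1}-S_s$ for every $s$. The second inequality of (1) with $v=\varnothing$ gives $\theta^*\ge0$. ∎

**Lemma A.3.** Let $U$ be the result of the resampling step from $u$ with lengths $a\le b$. Let $u\sqsubseteq v\sqsubseteq v'$ with $|v|=a$ and $|v'|=b$, and write $w=w_u$. At least one of the following holds:

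$$
\text{(i)}\quad \Pr[U\sqsupseteq v]\ge\frac N{40}\,\nu(v\mid u),
$$

$$
\text{(ii)}\quad \Pr[U=v']\ge\frac{\min\{N^2,\,Nw(v),\,w(v')\}}{40}\,\nu(v'\mid u).
$$

*Proof.* Define

$$W_i=\frac1{N_i}\sum_jw(U_{ij}),\qquad A=\sum_{i\ge2}w(U_i),\qquad B=\sum_{i\ge2}W_i.$$

Let $\Pr'$ and $\mathbb E'$ denote conditioning on $U_1=v$. Given the first stage, the mean of $W_i$ depends only on $U_i$, and averages to one when $U_i\sim\nu(\cdot\mid u)$. So $\mathbb E'A=\mathbb E'B=N-1$. By Markov's inequality, the event $\mathcal E=\{A\le4N,\ B\le4N\}$ has $\Pr'[\mathcal E]\ge1/2$.

Suppose $\Pr'[\mathcal E,\ W_1>N]\ge1/4$. On this event a descendant of $U_1$ is returned with probability $W_1/(W_1+B)\ge1/5$. By symmetry among the $N$ indices, $\Pr[U\sqsupseteq v]\ge N\nu(v\mid u)/20$. So (i) holds.

Otherwise $\Pr'[\mathcal E,\ W_1\le N]\ge1/4$. Put $W^-=N_1^{-1}\sum_{j\ge2}w(U_{1j})\le W_1$. Use symmetry in $i$, then symmetry in $j$, and integrate out $U_{11}$:

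$$
\begin{aligned}
\Pr[U=v']&=N\nu(v\mid u)\ \mathbb E'\sum_{j\le N_1}\mathbf 1\{U_{1j}=v'\}\frac{w(v')/N_1}{W_1+B}\\
&=N\nu(v'\mid u)\ \mathbb E'\frac{w(v')}{w(v')/N_1+W^-+B}.
\end{aligned}
$$

With conditional probability at least $1/4$, we have both $W^-+B\le5N$ and

$$\frac1{N_1}\le\frac{w(v)+A}{Nw(v)}\le\frac1N+\frac4{w(v)}.$$

Therefore

$$
\frac{\Pr[U=v']}{\nu(v'\mid u)}\ge\frac14\Big(\frac1{N^2}+\frac4{Nw(v)}+\frac5{w(v')}\Big)^{-1},
$$

which implies (ii). ∎

When $a=b$, either alternative gives $\Pr[U=v]\ge\min\{N,w(v)\}\,\nu(v\mid u)/40$.

**Lemma A.4.** Let $\ell=\log N$ and $\kappa=\log(40T^2)$, and assume $\ell>\kappa$. Then Algorithm 1 satisfies

$$
\log\frac{F_P(y)}{\nu(y)}\ge\Big(1-\frac\kappa\ell\Big)\big(\psi_\ell(y)-\theta^*\big)_+-2\kappa .
$$

*Proof.* Call $s$ *reachable with gain $G$* if, for some fixed list of moves, the algorithm begins with those moves and arrives at $y_{\le s}$ with probability at least $e^G\nu(y_{\le s})$. The list may depend on $P$ and $y$. Each move is chosen with probability at least $T^{-2}$, so finishing from $s$ gives $\log(F_P(y)/\nu(y))\ge G-\kappa$. Since $0$ is reachable with gain $0$, we may assume $\psi_\ell>\theta^*$.

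Take $\xi\in[\theta^*,\psi_\ell)$ and write $\xi=\theta^*+k\ell+\varphi$, with an integer $k\ge0$ and $0\le\varphi<\ell$. Define

$$\tau=\tau_{\theta^*+\varphi},\qquad \bar\tau=\tau_{\theta^*+\varphi+\ell},\qquad a_j=\tau^j(0),\qquad b_j=\bar\tau^j(0).$$

Lemma A.1 gives $a_j\le b_j$ and $a_{k+1}<\infty$. It also gives $b_k<\infty$: this is trivial for $k=0$, and otherwise $\psi_\ell>(k-1)\ell+(\theta^*+\varphi+\ell)$.

We show by induction that, for $0\le j\le k$, one of the following holds.

- (I) $a_j$ is reachable with gain $j(\ell-\kappa)$.
- (II) Some $s\le b_j$ is reachable with gain $j(\ell-\kappa)+\varphi$.

For $j=0$, (I) holds. Let $j<k$.

In case (I), resample with $a=a_{j+1}$ and $b=\bar\tau(a_j)$. These satisfy $a_j<a\le b\le b_{j+1}$. By Lemma A.2, the weights of $y_{\le a}$ and $y_{\le b}$ are at least $e^\varphi$ and $Ne^\varphi$. If alternative (i) of Lemma A.3 holds, keeping $a$ tokens gives (I) for $j+1$. If (ii) holds, its minimum is at least $Ne^\varphi$, and keeping $b$ tokens gives (II).

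In case (II), resample with $a=b=\bar\tau(s)\le b_{j+1}$. The weight is at least $N$, so (II) holds for $j+1$.

If (I) holds at $j=k$, make one more move with $a=b=a_{k+1}$, which adds at least $\varphi-\kappa$. In either case some position is reachable with gain $k(\ell-\kappa)+\varphi-\kappa$. This is at least $(1-\kappa/\ell)(\xi-\theta^*)-\kappa$. Finish, and let $\xi\uparrow\psi_\ell$. ∎

*Proof of the lower bound.* Suppose $M>160T^4$. Then $N\ge M/(4T^2)$, so

$$\ell-\kappa\ge L-\log(160T^4)>0.$$

Since $\theta^*\ge\psi_0$,

$$
\theta^*+\Big(1-\frac\kappa\ell\Big)(\psi_\ell-\theta^*)\ge\psi_0+\Big(1-\frac\kappa\ell\Big)(\psi_\ell-\psi_0).
$$

The map $L\mapsto\psi_L$ is a minimum of affine functions, hence concave. So $(\psi_\ell-\psi_0)/\ell\ge(\psi_L-\psi_0)/L$. Lemma A.4 and the definition of $\theta^*$ now give

$$
\log\frac{F_P(y)}{P(y)}\ge\psi_0+\Big(1-\frac{\log(160T^4)}L\Big)_+(\psi_L-\psi_0)-z-3\log(en)-2\kappa.\tag{2}
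$$

For $M\le160T^4$, the rule $\nu$ satisfies (2), even without the term $2\kappa$, because $\theta^*\ge\psi_0$. Take expectations and use $\mathbb Ez+3\log(en)+2\kappa\le8\log n+11$. ∎

### A.3 Upper Bound in Theorem 4.2

The first lemma completes any planted mass with small enough mean to an admissible target.

**Lemma A.5.** For each response $y$, let $\mu_y\ge0$ be a function on prefixes with $\mu_y(\varnothing)<1$ and $\mu_y(v)\ge\sum_x\mu_y(vx)$. Suppose $\bar\mu(v):=\mathbb E_{Y\sim H}\,\mu_Y(v)<Q(v)$ for all $v$. Define $P_y(\varnothing)=1$ and

$$
D(x\mid v)=\frac{Q(vx)-\bar\mu(vx)}{Q(v)-\sum_{x'}\bar\mu(vx')},
$$

$$
P_y(vx)=\mu_y(vx)+\Big(P_y(v)-\sum_{x'}\mu_y(vx')\Big)D(x\mid v).\tag{3}
$$

Then each $P_y$ is a model with $P_y>\mu_y$, and $(P_Y,Y)$ is admissible for $Y\sim H$. The vector $P_y(\cdot\mid v)$ depends on $y$ only through $\mu_y(\varnothing)$ and the values $\mu_y(ux)$ with $u\sqsubseteq v$.

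*Proof.* The kernel $D(\cdot\mid v)$ is positive and sums to one, so $\sum_xP_y(vx)=P_y(v)$. Induction on $|v|$ in (3) gives $P_y(v)>\mu_y(v)$, the identity $\mathbb EP_Y(v)=Q(v)$, and the dependence claim. ∎

**Lemma A.6.** Let $C$ be a set of $k$ checkpoints and let $\mathcal A\subseteq\mathcal Y$. Suppose that, for $y\in\mathcal A$, the vector $P_y(\cdot\mid v)$ depends on $y$ only through $\{s\in C:y_{\le s}\sqsubseteq v\}$. Then every $M$-query decoder satisfies

$$\sum_{y\in\mathcal A}F_{P_y}(y)\le(M+1)^k.$$

*Proof.* Fix the decoder's randomness. For $s\in C$, let $i_s(y)\in\{1,\dots,M,\infty\}$ be the index of the first query that extends $y_{\le s}$ when the target is $P_y$. Suppose $y$ and $y'$ have the same vector $(i_s)_{s\in C}$. We claim that their runs coincide.

Assume they coincide up to the choice of the $i$-th query $v$. If $i<i_s$, then $v$ extends neither $y_{\le s}$ nor $y'_{\le s}$. If $i\ge i_s$, then $y_{\le s}=y'_{\le s}$, because both are prefixes of query $i_s$. So the two answers at $v$ agree, and the claim follows by induction.

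There are thus at most $(M+1)^k$ distinct runs, and each outputs one response. At most that many $y$ are output on their own target $P_y$. Average over the randomness. ∎

*Proof of the upper bound.*

**Step 1: The target.** Give each $y$ a label $(C,g)$, where $C$ attains $\psi_L(y)$ and $g=\lceil\theta_C(y)\rceil$. Call a prefix $v$ *live for $y$* if, for all $1\le t\le|v|$,

$$
v_{\le c(t)}=y_{\le c(t)}\qquad\text{and}\qquad K_t(v)-S_{c(t)}(v)\le g .
$$

Put $\mu_y(v)=e^{-g}H(v)/(2T)$ for live $v$, and $\mu_y(v)=0$ otherwise. Prefixes of live prefixes are live, so $\mu_y(v)\ge\sum_x\mu_y(vx)$.

If $v\ne\varnothing$ is live and $s=c(|v|)$, then $e^{-g}H(v)\le Q(v)/H(v_{\le s})$. Therefore, whatever the labels,

$$
\mu_y(v)\le\frac{Q(v)}{2T}\sum_{s=0}^{|v|-1}\frac{\mathbf 1\{y_{\le s}=v_{\le s}\}}{H(v_{\le s})}.
$$

Taking expectations gives $\bar\mu(v)\le Q(v)/2$, which also holds at $\varnothing$. Lemma A.5 yields an admissible law. Since $y$ is live for itself,

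$$
P_y(y)\ge e^{-g}H(y)/(2T).\tag{4}
$$

**Step 2: Counting.** The responses with a given label satisfy the hypothesis of Lemma A.6. Indeed, liveness of $ux$ involves $y$ only at checkpoints $s\le|u|$. Write $k=|C|$ and sum over labels:

$$
\sum_y\frac{F_{P_y}(y)}{((M+1)T)^{k(y)}\,(g(y)+1)^2}
\le\sum_k\binom{T-1}{k}T^{-k}\sum_{g\ge0}\frac1{(g+1)^2}\le\frac{e\pi^2}6<\frac92 .
$$

By Jensen's inequality,

$$
\mathbb E\log\frac{F_{P_Y}(Y)}{H(Y)}\le\mathbb E\big[kL+k\log(2T)+2\log(g+1)\big]+\log\frac92 .
$$

**Step 3: The gain.** Combining this with (4), the gain is at most

$$\mathbb E\big[kL+g+k\log(2T)+2\log(g+1)\big]+\log(9T).$$

We have $kL+g\le\psi_L+1$. Since $\theta_C\ge\psi_0$, we also have $k\le(\psi_L-\psi_0)/L$. Concavity of the logarithm and $1+\log9<4$ finish the proof. ∎

### A.4 Proof of Corollary 4.3

The bound for $\nu$ follows from $\theta^*\ge\psi_0$ and $\mathbb Ez\le\log n$.

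For $\nu_0$ and any $t$, the bound $\pi(y_{\le t})\le e^z$ gives

$$
\frac{\nu_0(y)}{P(y)}\ge\frac{H(y_{\le t})}{nP(y_{\le t})}=\frac{e^{K_t-S_t}}{n\,\pi(y_{\le t})}\ge\frac{e^{K_t-S_t-z}}n .
$$

Also $\psi_0\le\max_{t\ge0}(K_t-S_t)+\max_{t\ge1}(S_t-S_{t-1})$. The last term has mean at most $\log\sum_t\mathbb Ee^{S_t-S_{t-1}}\le\log(T|\Sigma|)$. This proves the second claim.

For the upper bound, let $K^*=\max_{0\le t\le T}K_t$. Since $\mathbb Ee^{K_t-K_T}=1$ for each $t$, Jensen's inequality gives $\mathbb EK^*\le\mathrm{KL}+\log n$. The choice $C=\emptyset$ gives $\Psi(L)\le\mathbb EK^*$.

Fix $\Delta>0$, and let $s_1<\dots<s_k$ be the checkpoints of Lemma A.1 for $\theta=\psi_0+\Delta$. If $k\ge1$, then $K_{s_1+1}>\Delta$, and

$$K_{s_{j+1}+1}>\Delta+\psi_0+S_{s_j}\ge\Delta+K_{s_j+1}.$$

So $k\le K^*/\Delta$, and $\psi_L\le\psi_0+\Delta+LK^*/\Delta$. Taking expectations and optimizing $\Delta$ gives

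$$
\Psi(L)-\Phi\le2\sqrt{L(\mathrm{KL}+\log n)} .
$$

Substitute into Theorem 4.2, using $L\ge\log n$. ∎

### A.5 Proof of Theorem 4.4

Constants may depend on $h,q,\rho$ and $A$.

**Step 1: Linear profiles.** For $\alpha,\beta>0$, let

$$
\Lambda(\alpha,\beta)=\min\Big\{kL+\max_{0\le j\le k}(\alpha s_{j+1}-\beta s_j)\Big\},
$$

where the minimum is over $k\ge0$ and integers $0=s_0<\dots<s_{k+1}=T$. Put $\lambda=\beta/\alpha$. The sum $\sum_j\lambda^{k-j}(\alpha s_{j+1}-\beta s_j)$ telescopes to $\alpha T$. Hence the maximum is at least $\alpha T/(1+\dots+\lambda^k)$. Equality holds at the real points

$$
s_j=T\,\frac{1+\dots+\lambda^{j-1}}{1+\dots+\lambda^k}.\tag{5}
$$

Rounding them down and deleting repetitions costs at most $\beta$. Thus

$$
\Lambda(\alpha,\beta)=\min_k\Big\{kL+\frac{\alpha T}{1+\dots+\lambda^k}\Big\}+O(1).
$$

For $1\le L\le T$, this equals $2\sqrt{\alpha TL}+O(L)$ when $\lambda=1$. It equals $L\log(T/L)/\log\lambda+O(L)$ when $\lambda>1$.

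**Step 2: Fluctuations.** The processes $K_t$ and $S_t$ are sums of bounded i.i.d. variables with means $d$ and $\eta$. Put $E_t=|K_t-dt|+|S_t-\eta t|$. Then $|\psi_L-\Lambda(d,\eta)|\le2\max_tE_t$, and Doob's inequality gives

$$
\Psi(L)=\Lambda(d,\eta)+O(\sqrt T).\tag{6}
$$

Now let $L\to\infty$ with $L=o(T)$, and put $B=(d-\eta)_+T$. We show that $\Psi(L)-B$ is asymptotic to the second term in part 2. For $d=\eta$ this follows from (6).

For $d<\eta$, fix a small $\epsilon>0$ and let $\Delta_\epsilon=\max_t(E_t-\epsilon t)$. Hoeffding's inequality, summed over $t$, bounds $\mathbb E\Delta_\epsilon$ uniformly in $T$. Moreover,

$$
\Lambda(d-\epsilon,\eta+\epsilon)-2\Delta_\epsilon\le\psi_L\le\Lambda(d+\epsilon,\eta-\epsilon)+2\Delta_\epsilon .
$$

Apply Step 1 and let $\epsilon\downarrow0$.

For $d>\eta$, removing the positive part from $\theta_C$ changes it by $O(1)$, because the term $t=1$ is bounded. Write

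$$
K_t-S_{c(t)}=(K_T-S_T)+(S_T-S_{c(t)})-(K_T-K_t).
$$

The first bracket has mean $B$ and does not depend on $C$ or $t$. Apply the preceding comparison to the reversed sums, reflecting checkpoints by $s\mapsto T-s$. This exchanges the roles of $d$ and $\eta$, and gives

$$\Lambda(\eta-\epsilon,d+\epsilon)-O_\epsilon(1)\le\Psi(L)-B\le\Lambda(\eta+\epsilon,d-\epsilon)+O_\epsilon(1).$$

Apply Step 1 again and let $\epsilon\downarrow0$.

**Step 3: The value.** Since $\psi_0\ge(K_T-S_T)_+$, we have $B\le\Phi\le\Psi(L)=O(T)$. Theorem 4.2 therefore gives

$$
V_M-B\ge\Big(1-\frac{\log(160T^4)}L\Big)_+(\Psi(L)-B)-O(\log T),
$$

$$
V_M-B\le\Big(1+\frac{\log(2T)}L\Big)(\Psi(L)-B)+O(\log T).
$$

Parts 2 and 3 follow from Step 2, and the formula in part 1 follows from (6).

The minimum in part 1 equals $d$ exactly when $\rho\ge(d-d_k)/k$ for all $k\ge1$. For $1\le j\le k$,

$$\frac{r^j}{1+\dots+r^k}\le\frac{r^j}{r^{j-1}+r^j}=\frac r{1+r}.$$

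Summing over $j$ gives $(d-d_k)/k\le dr/(1+r)=d\eta/(d+\eta)$, with equality at $k=1$. ∎

### A.6 Proof of Proposition 4.5

Let $T$ be large, $\epsilon=T^{-1/4}$ and $\delta=1/T$. Take the checkpoints $s_1<\dots<s_k$ from (5), rounded down, with $\lambda=r$ and with $T$ replaced by $(1-\epsilon)T$. Put

$$\theta=(1-\epsilon)d_kT+\epsilon dT/2.$$

Let $t^*(v)$ be the first $t\le|v|$ with $K_t(v)-S_{c(t)}(v)>\theta$, or $\infty$ if there is none. Set $\mu_y(v)=0$ if $v\neq\varnothing$ and $v_{\le c(|v|)}\ne y_{\le c(|v|)}$. Otherwise set

$$
\mu_y(v)=(1-\delta)\begin{cases}e^{-\theta}H(v),&t^*(v)=\infty,\\ 0,&t^*(v)\le s_k,\\ Q(v)/H(v_{\le s_k}),&s_k<t^*(v)<\infty.\end{cases}
$$

When $t^*(v)=|v|>s_k$, the third expression is smaller than the first. It follows that $\mu_y(v)\ge\sum_x\mu_y(vx)$. A nonempty prefix agrees with $Y$ up to its last checkpoint with probability $H(v_{\le c(|v|)})$, so $\bar\mu\le(1-\delta)Q$ in every case. Let $P=P_Y$ be given by Lemma A.5.

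Put $\mathcal T=\{y:s_k<t^*(y)\le T\}$. For $t\le s_k$,

$$dt-\eta c(t)\le\theta-\epsilon dT/2+O(1),$$

while $dT-\eta s_k=\theta+\epsilon dT/2+O(1)$. Hoeffding's inequality gives $H(\mathcal T)\ge1-e^{-\Omega(\sqrt T)}$.

**The product is nearly correct.** Let $R=H(\cdot\mid Y_{\le s_k})$. Both $P$ and $R$ are functions of $Y_{\le s_k}$, so $Y\sim R$ given $(P,R)$. On $\mathcal T$, the inequality $P\ge\mu_Y$ gives $\pi\ge(1-\delta)R$. Since $\mathbb E\sum_y\pi(y)=1$,

$$
\mathbb E\sum_y|R(y)-\pi(y)|=2-2\,\mathbb E\sum_y\min\{R(y),\pi(y)\}\le2-2(1-\delta)H(\mathcal T)\to0 .
$$

**The gain is small.** Lemma A.6 and Jensen's inequality give $\mathbb E\log(F_P(Y)/H(Y))\le k\log(M+1)$. On $\mathcal T$,

$$\log\frac{H(y)}{P_y(y)}\le K_T-S_{s_k}-\log(1-\delta),$$

and $\mathbb E(K_T-S_{s_k})=d_kT+o(T)$.

To handle the complement, let $X=P_y-\mu_y$. By (3), $X(\varnothing)\ge\delta$ and $X(vx)\ge X(v)D(x\mid v)\ge\delta\,q(x)X(v)$. So $\log(H(y)/P_y(y))\le O(T\log T)$ for every $y$. The complement of $\mathcal T$ therefore contributes $o(1)$. ∎

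### A.7 Proof of Proposition 4.6

Use the target from Step 1 of Appendix A.3, with the same label $C=\{1,\dots,T-1\}$, $g=\lceil\sqrt T\rceil$ for every response. As shown there, this law is admissible. Put $\gamma=e^{-g}/(2T)$.

We have $D(x\mid v)\ge q(x)/2$ and $\mu_y(vx')\le P_y(v)h(x')$. So (3) gives

$$
P_y(vx)\ge D(x\mid v)\Big(P_y(v)-\sum_{x'\ne x}\mu_y(vx')\Big)\ge\tfrac12q(x)h(x)P_y(v).
$$

The gain on any one token is therefore bounded above by a constant.

The walk $K_t-S_t$ has bounded increments and negative drift. Hence, with probability $1-o(1)$, both of the following hold:

- every one-token extension of every proper prefix of $Y$ is live;
- $K_t\ge dt/2$ for all $t\ge T^{2/3}$.

On this event, let $v\sqsubseteq Y$ and $X(v)=P_Y(v)-\gamma H(v)$. Equation (3) becomes

$$
P_Y(vx)=\gamma H(v)h(x)+X(v)D(x\mid v).
$$

Here $X(\varnothing)=(Q-\bar\mu)(\varnothing)$ and $D(x\mid v)\le(Q-\bar\mu)(vx)/(Q-\bar\mu)(v)$. By induction, $X(v)\le(Q-\bar\mu)(v)\le Q(v)$. For $|v|=t\ge T^{2/3}$ it follows that

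$$\frac{X(v)}{\gamma H(v)}\le2Te^{g-K_t}\to0.$$

So $P_Y(\cdot\mid v)\to h$, uniformly over these positions.

Fix $B>0$. By continuity of $f$ at $h$, the gain at each such position is at most

$$\max\Big\{\log\frac{f(h)(Y_{t+1})}{h(Y_{t+1})},\,-B\Big\}+o(1).$$

The early positions and the exceptional event add $o(T)$. Take expectations, divide by $T$, and let $T\to\infty$ and then $B\to\infty$. This gives the bound $-\mathrm{KL}(h\|f(h))$.

It remains to check that $f(h)\ne h$ for the three rules, each of which is continuous.

- The multiplicative rule has $f(h)\propto h^2/q$, which equals $h$ only if $h=q$.
- The additive rule has $f(h)=(2h-q-\tau)_+$ for a scalar $\tau$. This equals $h$ only if $h-q$ is constant, that is, $h=q$.
- The hybrid rule has $f(h)(x)=h(x)^2/q(x)<h(x)$ at every token with $h(x)<q(x)$. ∎
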